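# Rounds, Memory and Correlation: A Tight Trade-off for Federated Learning with Intermittently Available Clients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Federated learning (FL) must cope with clients that hold different data and are only occasionally available. A standard remedy is to store the last update of each of the $N$ clients, which takes $Nd$ numbers for a model of dimension $d$. We determine how much of this memory is necessary. The server broadcasts one model per round, stateless clients return gradients, and each client's availability follows its own two-state Markov chain with bounded mean session length. For smooth non-convex objectives in high dimension, we characterize the minimax number of rounds as a function of the memory, up to logarithmic factors. The lower bound counts bits and places no restriction on the server's computation. If clients are available independently with probability $\pi$, then $Md\le Nd$ bits cost $\tilde\Theta(1+1/(\pi\sqrt M))$ rounds per gradient step, so no encoding of the table is free. Temporal correlation substitutes for memory: a constant amount of it reduces the memory needed for full speed from $Nd$ to $\pi Nd$. We also prove that, for strongly convex objectives, the rate of SAGA requires $\tilde\Omega(Nd)$ bits.

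## I. Introduction

In federated learning, a server repeatedly sends a model to the clients it can reach and combines their updates [2]. It has no control over which clients these are. Rodio, Faticanti, Marfoq, Neglia and Leonardi [1] modeled availability by a Markov chain. Their bound for FedAvg worsens when clients are rarely available or strongly correlated in time, and they proposed excluding such clients at the price of some bias.

A different remedy keeps every client and substitutes a stored update for each absent one. MIFA [3], FedVARP [4] and their successors [5], [6] follow this approach, which goes back to SAG and SAGA [7]. It protects against data heterogeneity, but it needs one model-sized vector per client. Methods without this table [8]–[10] have guarantees that depend on the dissimilarity of the clients' gradients. Is the table necessary, and does the answer depend on how availability is correlated?

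We answer both questions. Our analysis (i) gives a lower bound on the number of rounds of every algorithm with a given number of bits of memory, for heterogeneous availabilities, correlations and target weights; and (ii) matches it, up to logarithms, with a new algorithm, `Pair-Fed`. To our knowledge, this is the first trade-off between time and memory for variance reduction, in FL or in finite-sum optimization. It also shows that correlation can help: for a server with little memory, it can reduce the cost of a gradient step from $1/\pi$ to $1/\sqrt\pi$ rounds.

Section II describes the model and earlier work. Section III states the results, and Section IV presents the algorithm. Section V discusses their scope, and Section VI concludes. The proofs are in the Appendix.

## II. Background and Related Works

A set $\mathcal K$ of $N$ clients, with positive target weights $\alpha_k$ summing to one, seeks to minimize
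$$F(w)=\sum_{k\in\mathcal K}\alpha_kF_k(w),\qquad w\in\mathbb R^d .$$
Let $A_t\subseteq\mathcal K$ be the set of clients available in round $t$. An *$S$-bit algorithm* has a state $Z_t\in\{0,1\}^S$, with $Z_1$ fixed. In round $t$:

1. The server computes a model $w_t$ from $Z_t$, the history $A_0,\dots,A_{t-1}$ and a random seed.
2. Every $k\in A_t$ returns $\nabla F_k(w_t)$.
3. The server computes $Z_{t+1}$ from $Z_t$, the individual replies, $A_0,\dots,A_t$ and the seed.

The output after $T$ rounds is $w_{T+1}$. The maps in steps 1 and 3 are arbitrary measurable functions, and may depend on $t$ and on the problem parameters. The history, the seed and the workspace within a round are free. This is the exchange of [1] with one local step and an arbitrary server. It includes every way of quantizing, sketching or clustering stale updates.

Even [11] and Zhu, Heath and Mitra [12] analyze variance reduction under Markov sampling with a full table. The lower bounds in [11] concern linear-span methods with unlimited memory. A clustered version of FedVARP [4] saves memory but retains an error due to heterogeneity within clusters. SCAFFOLD [13] places the table on the clients. SPIDER [14] avoids it by evaluating each sampled function at two points. Arjevani et al. [15] study a different restriction, in which the indices of the sampled functions are hidden.

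Memory lower bounds are known for streaming regression [16] and for convex optimization with a single oracle [17], [18]. They concern the dependence on $d$, whereas ours concerns the number of clients.

Several of our tools are borrowed. The hard function follows the chain principle of [19], with a gate similar to one in [20]. Hiding a direction weakly in many Gaussian samples is standard in distributed estimation [21]. We use a form of the non-commutative union bound [22], and an entropy inequality in the spirit of the area theorem for erasure channels [23]. Both are proved below. The dyadic gradient estimates in our algorithm follow [24], [25].

## III. Analysis

### A. Main assumptions

**Assumption 1 (Availability).** The clients follow independent stationary two-state Markov chains. Client $k$ is available with probability $\pi_k>0$, and its chain has second eigenvalue $\lambda_k\ge0$. Its probability of remaining available,
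$$p_k=\pi_k+\lambda_k(1-\pi_k),$$
is at most a constant $\bar p<1$.

Independent two-state chains are the model used in [1, Section III-D]. An absent client returns with probability $a_k=\pi_k(1-\lambda_k)$, and $(1-\bar p)\pi_k\le a_k\le\pi_k\le p_k$.

**Assumption 2 (Objectives).** Each $F_k$ has an $L$-Lipschitz gradient and satisfies $\|\nabla F_k(0)\|\le G$. Moreover, $F(0)-\inf F\le\Delta$.

Let $T^*(S)$ be the least $T$ for which some $S$-bit algorithm achieves $\|\nabla F(w_{T+1})\|\le\varepsilon$ with probability at least $2/3$ on every such instance. Put
$$K=\frac{L\Delta}{\varepsilon^2},\qquad \ell=C_0\ln\Big(2+\frac{NKG}{\varepsilon\,\alpha_{\min}\pi_{\min}}\Big),$$
where $C_0$ is a sufficiently large constant. We assume $K\ge1$ and $G\ge\varepsilon$. Centralized gradient descent takes $O(K)$ steps. Throughout, $c$ and $C$ are positive constants that depend only on $\bar p$ and may change between occurrences.

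The trade-off is governed by a convex program that distributes $M$ memory slots among the clients:
$$\Lambda(M)^2=\min\Big\{\sum_k\frac{\alpha_k^2}{\pi_k^2\,\gamma_k(m_k)}:\ m\in(0,1]^N,\ \sum_km_k\le M\Big\},\tag{1}$$
$$\gamma_k(m)=m+p_k\min\{1,m/\pi_k\}.$$

### B. Main theorems

**Theorem 1 (Lower bound).** *Let $K\ge C$ and $G\ge C\varepsilon\sqrt N/\alpha_{\min}$. There is $d_0$, polynomial in $N$, $K$ and $1/\pi_{\min}$, such that for all $d\ge d_0$ and $M\ge1$,*
$$T^*(Md)\ \ge\ c\Big(\frac1{\pi_{\min}}+K+\frac{K\Lambda(M)}{\ell^4}\Big).$$

**Theorem 2 (Upper bound).** *For all $d$ and $M\ge1$, `Pair-Fed` uses at most $C\ell(M+\ell)d$ bits and succeeds within*
$$C\ell/\pi_{\min}+C\ell^3K\big(1+\Lambda(M)\big)\quad\text{rounds.}$$

The proofs are in Appendices A and B. Concavity of $\gamma_k$ gives $\Lambda(M/x)\le\sqrt x\,\Lambda(M)$ for $x\ge1$. Hence, under the conditions of Theorem 1 and for every $M\ge C\ell^2$,
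$$\boxed{\;T^*(Md)=\tilde\Theta\Big(\frac1{\pi_{\min}}+\frac{L\Delta}{\varepsilon^2}\big(1+\Lambda(M)\big)\Big),\;}\tag{2}$$
where $\tilde\Theta$ hides powers of $\ell$.

Suppose that $\alpha_k=1/N$, $\pi_k=\pi$ and $p_k=p$. By symmetry and convexity,
$$\Lambda(M)=\frac1{\pi\sqrt{N_{\rm eff}(M)}},\qquad N_{\rm eff}(M)=\min\{M,N\}+p\min\{M/\pi,N\}.\tag{3}$$
For such clients, our method also applies to the strongly convex objectives of [1] (proof in Appendix C).

**Theorem 3 (Strong convexity).** *In the setting of (3), let $M\ge1$ and $\bar n=N_{\rm eff}(M+C\ln N)$. Let $C\bar n\le\kappa\le N$, and let $d$ exceed a polynomial in $N$ and $1/\pi$. There are a ball $W$ and a family of instances with $L$-smooth, $\mu$-strongly convex $F_k$ and $L/\mu\le\kappa$ for which the following holds. Any $Md$-bit algorithm with models in $W$ that, on each instance, reduces $F-\min_WF$ by a factor $\kappa$ from its value at $0$ with probability $2/3$ needs*
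$$T\ge\frac c\pi\Big(\frac\kappa{\bar n}\Big)^{1/5}.$$

Take $\pi=1/N$, $\lambda=0$ and $\kappa=N$. A constant fraction of rounds then has exactly one client, drawn uniformly, and SAGA [7] needs $\tilde O(N)$ rounds. By Theorem 3, every algorithm with this rate needs $\tilde\Omega(Nd)$ bits.

The difficulty in both lower bounds is that a single vector, the average gradient, suffices for progress. Counting the bits that the server learns is therefore not enough. Lemma 1 shows that the server cannot make small amounts of information about many clients add up coherently, because it does not know which of them will return.

### C. Minimizing the number of rounds

For $1/N\le\pi\le1/2$, equations (2) and (3) give the following, up to logarithms.

| | Rounds per gradient step | Memory at which $\Lambda$ saturates |
|---|---|---|
| $\lambda=0$ | $1+\dfrac1{\pi\sqrt N}+\dfrac1{\pi\sqrt M}$ | $Nd$ |
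| $\lambda=1/2$ | $1+\dfrac1{\pi\sqrt N}+\dfrac1{\sqrt{\pi M}}$ | $\pi Nd$ |

In particular, with $\lambda=0$ and $\tilde O(d)$ bits, no algorithm improves by more than logarithms on waiting for every client at every step.

*Guideline A: when availability is uncorrelated and limits the rate, shrinking the table by a factor $x$ costs a factor of about $\sqrt x$ in rounds, whatever the encoding.*

A share $m_k=\pi_k$ of a slot already gives $\gamma_k(m_k)\ge p_k$. This suggests a second rule.

*Guideline B: remember a correlated client while it is active, and reserve long-term storage for uncorrelated clients.*

## IV. Proposed Algorithm

### A. `Pair-Fed`'s core steps

Let $m$ solve (1). Set $\eta=\varepsilon/(120L)$, $I=\lceil2400K\rceil$ and $t_0=\lceil C\ell^2\Lambda(M)\rceil$. The algorithm runs normalized gradient descent with iterates $x_i$ and gradient estimates $\hat g_i$.

1. Broadcast $x_0=0$ for $\lceil\ell/a_{\min}\rceil$ rounds. Accumulate each client's first reply, with weight $\alpha_k$, into $\hat g_0$.
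2. For $i=1,\dots,I$, let $2^j$ be the largest power of two dividing $i$, and set
$$x_i=x_{i-1}-\eta\frac{\hat g_{i-1}}{\|\hat g_{i-1}\|},\qquad \hat g_i=\hat g_{i-2^j}+\texttt{Diff}(x_i,x_{i-2^j},2^jt_0).$$
If $\hat g_{i-1}=0$, use any unit direction.
3. Output one of $x_0,\dots,x_{I-1}$, with the index drawn uniformly in advance.

### B. Estimators

The call $\texttt{Diff}(x,x',t)$ estimates $\nabla F(x)-\nabla F(x')$ in $4t$ rounds. Phase 1 broadcasts $x$ for $t$ rounds. Phase 2 broadcasts $x'$ for $t$ rounds. Phase 3 alternates $x,x'$ for $2t$ rounds. Write $r_k=\min\{1,m_k/\pi_k\}$. There are three kinds of clients.

- **Frequent clients** have $a_kt\ge\ell$. Their first replies in Phases 1 and 2 are accumulated with weights $\alpha_k$ and $-\alpha_k$.
- **Long-term clients** are the remaining ones with $m_k\ge p_kr_k$. Each is marked with probability $m_k$. If it is marked, its first reply in Phase 1 is stored. A reply in Phase 2 completes its pair.
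- **Short-term clients** are all the others. Each is marked with probability $r_k$. If it is marked, its first reply to $x$ in Phase 3 is stored for one round. A reply in the next round completes its pair.

Marks are drawn independently in each call. Let $q_k$ be the probability, given the history before the call, that client $k$ completes a pair. A completed pair contributes $(\alpha_k/q_k)(\nabla F_k(x)-\nabla F_k(x'))$.

### C. `Pair-Fed`'s memory cost

The server keeps $(x_{i'},\hat g_{i'})$ only for indices $i'$ obtained by clearing low-order bits of the current index. There are $O(\ell)$ of these. It aborts if it would have to store more than $2M+\ell$ replies. It also aborts if a client is missing in step 1, or a frequent client is missing in Phase 1 or 2. Each stored vector is rounded to $O(\ell d)$ bits.

## V. Discussion

### A. Scope of the lower bounds

The bounds concern stateless clients that return one gradient, at a model chosen before the round's participants are known. State on the clients [13], or two models per round [14], are ways around them. We do not treat several local steps. The factor $\sqrt N$ at full memory is familiar from finite-sum optimization [14]. What is new is the dependence on memory and its interaction with correlation.

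### B. When correlation hurts

Our results are consistent with [1], whose bound concerns FedAvg and diverges as $\lambda\to1$. Equation (2) shows that moderate correlation is useful to an optimal server. Our constants are polynomial in $1/(1-\bar p)$, and we do not determine the exact dependence as sessions become very long. Spatial correlation and the optimal exponent in Theorem 3 also remain open.

## VI. Conclusion

We characterized the trade-off between rounds and server memory for non-convex FL under heterogeneous, temporally correlated availability. When clients are rare and uncorrelated, the optimal rate requires essentially the whole table of stale updates. With constant correlation, remembering the current participants is enough.

## Appendix

### A. Proof of Theorem 1

#### 1) Additional notation

Fix a set $\mathcal C$ of $\nu$ clients. Let $\pi$ and $p$ be the maxima of $\pi_k$ and $p_k$ on $\mathcal C$. Define $N_{\rm eff}$ by (3), with $\nu$ in place of $N$. Put $\delta=(1-\bar p)/4$. Relative entropy is denoted by $\mathrm{KL}$ and measured in nats.

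#### 2) Key lemmas

Consider first the following experiment over $h\le1/(2\pi)$ rounds. Each $k\in\mathcal C$ has a secret $\theta_k=(b_k,\xi_k)\in\mathbb R^d\times\mathbb R^{d'}$, with $d'\le d$. The *masks* $b=(b_k)$ have an arbitrary joint law. The $\xi_k$ are independent standard Gaussian vectors, independent of $b$. The availability chains on $\mathcal C$ start from a fixed $A_0$ and are independent of $\theta$.

The states $Z_t$ are discrete, and $Z_1$ is a function of $b$. In round $t$, client $k$ would reply
$$y_{k,t}=b_k+\varphi_{k,t}(\xi_k;Z_t,A_{<t}),\qquad\|\varphi_{k,t}\|\le\Gamma_k(\xi_k).$$
The state $Z_{t+1}$ is a function of $Z_t$, $A_{\le t}$ and $(y_{k,t})_{k\in A_t}$.

Fix $\zeta>0$. Let $Q=\bigotimes_kQ_k$, where $Q_k=\mathcal N(0,\zeta^2I/d)\otimes\mathcal N(0,I)$. For each history $A_{<t}$, put
$$D_t=\mathbb E\,\mathrm{KL}\big(\mathrm{law}(\theta\mid Z_t)\,\|\,Q\big)+\sum_k\epsilon_k,\qquad \epsilon_k=\frac d{\zeta^2}\mathbb E\big[\|b_k\|\Gamma_k+\Gamma_k^2/2\big].$$

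**Lemma 1 (Masked signals do not add up).** *Every function $X$ of $(Z_{h+1},A_{\le h})$ satisfies $\big(\mathbb E\langle X,\sum_k\xi_k\rangle\big)^2\le V\,\mathbb E\|X\|^2$, where*
$$V=\frac8{\delta^2}\sum_{t=1}^h\mathbb E\big[\pi\min\{D_t,\nu d\}+p\min\{D_t,|A_{t-1}|d\}\big].$$

*Proof. Step 1: appointments and cancellations.* From either state, a client stays away for the rest of the experiment with probability at least $(1-\bar p)(1-\pi h)\ge2\delta$.

For a given client, let $P_s(t)$ be the probability that its next visit is at $t\le h$, starting from time $s=0$ or from a visit at time $s$. Generate a sequence of *appointments* with transition probabilities $P_s(t)/(1-\delta)$. The remaining probability ends the sequence. Cancel each appointment independently with probability $\delta$. The client visits at the appointments preceding its first cancellation, and never again. These visits have the correct law.

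A client is *pending* at $t$ if it has no cancellation before $t$ and has an appointment in $[t,h]$. It is *due* if it is pending and has an appointment at $t$. The set $\mathcal P_t$ of pending clients decreases with $t$ and contains everyone who visits from $t$ on. Given $A_{<t}$, the statuses of different clients are independent, and
$$\mathbb P(k\text{ due})=\frac{\mathbb P(k\in A_t\mid A_{<t})}{1-\delta},\qquad \mathbb P(k\in\mathcal P_t)\le\frac{1-2\delta}{1-\delta}\le1-\delta.\tag{4}$$

*Step 2: a martingale.* Fix all appointments and cancellations, so that only $\theta$ is random. Define
$$\mathcal H_{k,t}=\sigma(Z_t,\theta_{\mathcal P_t\setminus k}),\qquad\mathcal H^+_{k,t}=\mathcal H_{k,t}\vee\sigma(y_{k,t}).$$
Then $\mathcal H_{k,t+1}\subseteq\mathcal H_{k,t}$ if $k\notin A_t$, and $\mathcal H_{k,t+1}\subseteq\mathcal H^+_{k,t}$ if $k\in A_t$.

Put $R_{k,1}=\xi_k$. When $k$ is due, put $U_{k,t}=\mathbb E_\theta[R_{k,t}\mid\mathcal H^+_{k,t}]$. Let $R_{k,t+1}=R_{k,t}-U_{k,t}$ if $k\in A_t$, and $R_{k,t+1}=R_{k,t}$ otherwise. Independence at $t=1$ and the two inclusions give, by induction,
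$$\mathbb E_\theta[R_{k,t}\mid\mathcal H_{k,t}]=0.$$
Taking $t=h+1$ shows that $\mathbb E_\theta\langle X,\xi_k\rangle=\sum_{t:\,k\in A_t}\mathbb E_\theta\langle X,U_{k,t}\rangle$.

If $k$ is due at $t$ and cancels, then $X$ is $\mathcal H_{k,t}$-measurable, so $\mathbb E_\theta\langle X,U_{k,t}\rangle=0$. We may therefore add this term with any weight. Let $\chi_{k,t}=1$ for a kept appointment and $\chi_{k,t}=-(1-\delta)/\delta$ for a cancelled one. Then
$$\mathbb E\Big\langle X,\sum_k\xi_k\Big\rangle=\mathbb E\langle X,\Xi\rangle,\qquad\Xi=\sum_t\sum_{k\text{ due at }t}\chi_{k,t}U_{k,t}.$$

Now fix $\theta$ and the appointments instead. The due set at $t$ and the vectors $U_{k,t}$ depend only on cancellations before $t$. The weights $\chi_{k,t}$ are independent, with mean zero and variance $(1-\delta)/\delta$. Hence
$$\mathbb E\|\Xi\|^2=\frac{1-\delta}\delta\,\mathbb E\sum_t\sum_{k\text{ due at }t}\|U_{k,t}\|^2.\tag{5}$$

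*Step 3: successive projections.* Fix the appointments, the cancellations and a client. Let $\Pi_1,\Pi_2,\dots$ be the conditional expectations onto $\mathcal H^+_{k,t}$ at its due times. These are orthogonal projections in $L^2$. Only the last of these appointments can be cancelled.

Write $\xi=\xi_k$ and $\Sigma_i=U_1+\dots+U_i$. Then $U_i=\Pi_i\xi-\Pi_i\Sigma_{i-1}$, so $\Sigma_i=(I-\Pi_i)\Sigma_{i-1}+\Pi_i\xi$. In $L^2$ norm,
$$\|\Sigma_i\|^2=\|\Sigma_{i-1}\|^2-\|\Pi_i\Sigma_{i-1}\|^2+\|\Pi_i\xi\|^2.$$
Summing gives $\sum_i\|\Pi_i\Sigma_{i-1}\|^2\le\sum_i\|\Pi_i\xi\|^2$, and therefore $\sum_i\|U_i\|^2\le4\sum_i\|\Pi_i\xi\|^2$.

Given $A_{<t}$, let $s_{k,t}$ be the mean of $\|\mathbb E_\theta[\xi_k\mid\mathcal H^+_{k,t}]\|^2$ over $\theta$ and $\mathcal P_t\setminus k$. The latter set is independent of $k$'s status. Thus (4) and (5) give
$$\mathbb E\|\Xi\|^2\le\frac4\delta\sum_t\mathbb E\Big[\pi\sum_ks_{k,t}+p\sum_{k\in A_{t-1}}s_{k,t}\Big].\tag{6}$$

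*Step 4: the memory constraint.* Fix $A_{<t}$. For $k\notin B\subseteq\mathcal C$, let
$$\iota(k\mid B)=\mathbb E\,\mathrm{KL}\big(\mathrm{law}(\theta_k\mid Z_t,\theta_B)\,\|\,Q_k\big).$$
By convexity, this increases with $B$. The chain rule then gives $\sum_{k\notin B}\iota(k\mid B)\le D_t-\sum_k\epsilon_k$. Take $B=\mathcal P_t$ and use (4) and independence:
$$\delta\sum_k\mathbb E\,\iota(k\mid\mathcal P_t\setminus k)\le D_t-\sum_k\epsilon_k.$$

Given $\mathcal H_{k,t}$, the map $(b_k,\xi_k)\mapsto(y_{k,t},\xi_k)$ preserves Lebesgue measure. It changes the mean divergence from $Q_k$ by $d\,\mathbb E(\|y_{k,t}\|^2-\|b_k\|^2)/(2\zeta^2)\le\epsilon_k$. A law with mean $m$ has divergence at least $\|m\|^2/2$ from $\mathcal N(0,I)$. By the chain rule,
$$s_{k,t}\le2\,\mathbb E\,\iota(k\mid\mathcal P_t\setminus k)+2\epsilon_k .$$
So $\sum_ks_{k,t}\le2D_t/\delta$. Also $s_{k,t}\le d$. Substituting in (6) gives $\mathbb E\|\Xi\|^2\le V$, and Cauchy–Schwarz concludes. ∎

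We now chain $J$ such experiments. Let $n\in[1/2,\nu]$ and $d/2\le d'\le d$. *Stage $j$* consists of independent standard Gaussian vectors $v_j,(\xi_{k,j})_{k\in\mathcal C}$ in $\mathbb R^{d'}$, and an independent auxiliary variable $e_j$. The stages are independent. Put
$$g_{k,j}=\frac{v_j+\sqrt n\,\xi_{k,j}}{\sqrt{2d'(1+n/\nu)}},\qquad u_j=\frac1\nu\sum_{k\in\mathcal C}g_{k,j}\sim\mathcal N\Big(0,\frac I{2d'}\Big).$$
Independently, draw masks $b_k\sim\mathcal N(0,\zeta^2I/d)$. Let $\hat b$ be their mean $\bar b$ rounded to the grid $(\eta_0/\sqrt d)\mathbb Z^d$, so that $\|\hat b-\bar b\|\le\eta_0$.

A *staged instance* consists of random functions $f_k$, sets $\mathcal S_1\subseteq\dots\subseteq\mathcal S_J$, a threshold $\vartheta>0$ and a fixed map $\psi$ from admissible models to the unit ball of $\mathbb R^{d'}$. It must have two properties. Below, $o(1)$ means at most $\mathrm{poly}(N,J,1/\pi,1/\vartheta)/d$.

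- **(S1)** For each $j$ there are *level-$j$ replies*, defined for all admissible $w$, that equal $\nabla f_k(w)$ on $\mathcal S_j$. For $k\notin\mathcal C$, the reply is a function of $w$, $\hat b$ and the stages before $j$. For $k\in\mathcal C$, it is such a function plus a fixed multiple of $b_k+\varphi$. Here $\varphi$ depends only on $w$, $g_{k,j}$ and the earlier stages, and $\mathbb E\sup_w\|\varphi\|^2\le(\zeta/\nu)^2$.
- **(S2)** $\mathcal S_j=\{w:\langle u_j,\psi(w)\rangle<\vartheta\}\cap\mathcal S_j'$. The set $\mathcal S_j'$ depends only on $e_j$ and the later stages, and contains any fixed admissible $w$ with probability $1-o(1)$.

**Lemma 2 (Most stages are slow).** *Let $M'=M+C\ln(2+\zeta/\eta_0)$ and*
$$h=\Big\lfloor\frac c\pi\min\Big\{1,\frac{n\vartheta^2}{N_{\rm eff}(M')}\Big\}\Big\rfloor .$$
*If $T\le J(h+1)/2$, the output of any $Md$-bit algorithm lies in $\mathcal S_J$ with probability at least $0.9-o(1)$.*

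*Proof. Step 1: an ideal run.* Start at level 1, with $\tau_0=1$. At level $j$, give the server the level-$j$ replies. Let $\tau_j$ be the first round $t>\tau_{j-1}$ with $\langle u_j,\psi(w_t)\rangle\ge\vartheta$. In that round, move to level $j+1$ before replying. Stop at $\tau_J$.

Neither the event that round $t$ has level $j$, nor $w_t$ on that event, depends on $e_j$ or the later stages. The event $\{\tau_{j-1}=t\}$, and $w_t$ on it, do not depend on stage $j$ either. By (S2) and a union bound, with probability $1-o(1)$ each $w_t$ with $t\le T+1$ and $t<\tau_J$ lies in the set $\mathcal S_j$ of its level. The true and ideal runs then agree. It remains to show that $\mathbb P(\tau_J\le T+1)\le0.1+o(1)$.

Call stage $j$ *short* if $\tau_{j-1}\le T$ and $\tau_j-\tau_{j-1}\le h$, extending the algorithm arbitrarily beyond its output. If $\tau_J\le T+1$, at least $J/2$ stages are short. This is impossible when $h=0$. So assume $h\ge1$, which gives $T\le Jh$.

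*Step 2: reduction to Lemma 1.* Fix $j$ and drop it from $v,u,\xi,g$. On $\{\tau_{j-1}\le T\}$, continue from round $\tau_{j-1}$ for $h$ rounds with level-$j$ replies. This produces $h+1$ models.

The Gaussian vector $Y=v-\sum_k\xi_k/\sqrt n$ has covariance $(1+\nu/n)I$ and is uncorrelated with every $g_k$. It is therefore independent of these models. A direct calculation gives
$$v=\frac Y{1+\nu/n}+\sqrt{\frac{2d'}{1+n/\nu}}\;u,$$
and the coefficient of $u$ is at least $\sqrt{d'}$.

Freeze the server's state at the first of these models with $\langle v,\psi(w)\rangle\ge\vartheta\sqrt{d'}/2$. Let $X=\psi(w)$ for that model, and $X=0$ if there is none. Let $P$ be the probability of freezing. By Chebyshev's inequality, $\mathbb P(j\text{ is short})\le P+o(1)$.

Condition on the seed, the earlier stages, $v$, the availability outside $\mathcal C$, the time $\tau_{j-1}$ and the availability before that time. Lemma 1 applies, with state consisting of the memory, $\hat b$ and the freezing time if any. Let $V_j$ be the expectation of $V\mathbf 1\{\tau_{j-1}\le T\}$. Since $\mathbb E\|X\|^2\le P$,
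$$\frac{P\vartheta\sqrt{d'}}2\le\mathbb E\langle X,Y\rangle+\frac{\mathbb E\langle X,\sum_k\xi_k\rangle}{\sqrt n}\le\sqrt P\Big(\sqrt{(h+1)(1+\nu/n)}+\sqrt{V_j/n}\Big).$$
Consequently,
$$\mathbb P(j\text{ is short})\le\frac{CV_j}{n\vartheta^2d}+o(1).\tag{7}$$

*Step 3: bounding $\sum_jV_j$.* Given the seed, the earlier stages, $v$ and all availabilities, $\theta$ has law $Q$. The time $\min\{\tau_{j-1},T+1\}$ and the state are discrete functions of $\theta$. The mean divergence caused by conditioning on them equals their entropy, which is at most
$$Md+Cd\ln(2+\zeta/\eta_0)+\ln\big((T+1)(h+2)\big).$$
By (S1), the mean of $\sum_k\epsilon_k$ is at most $2d$. Hence $\mathbb E[D_t\mathbf 1\{\tau_{j-1}\le T\}]\le M'd$ for large $d$.

Let $N_{j,t}=\mathbb E[\,|A_{\tau_{j-1}+t-2}\cap\mathcal C|\,\mathbf 1\{\tau_{j-1}\le T\}]$. The Markov property gives $N_{j,t}\le\pi\nu+\bar p^{\,t-1}N_{j,1}$. The times $\tau_j$ are distinct, so stationarity gives $\sum_jN_{j,1}\le\pi\nu T$. Thus $\sum_j\sum_{t\le h}N_{j,t}\le CJh\pi\nu$. By Jensen's inequality,
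$$\sum_jV_j\le CJhd\big(\pi\min\{M',\nu\}+p\min\{M',\pi\nu\}\big)=CJhd\,\pi N_{\rm eff}(M').$$
For small $c$, (7) bounds the expected number of short stages by $J/20+o(1)$. Markov's inequality concludes. ∎

For the rest of Appendix A, let $\vartheta=1/50$ and $\rho(x)=x/\sqrt{1+\|x\|^2}$. The first two derivatives of $\rho$ are bounded independently of the dimension.

**Lemma 3.** *If $\|u\|\ge1/2$, $m\ge1/2$ and $\|x-m\,D\rho(x)u\|\le\vartheta$, then $\langle u,\rho(x)\rangle>4\vartheta$.*

*Proof.* Put $r^2=1+\|x\|^2$. Since $D\rho(x)^{-1}=r(I+xx^\top)$, we have $mu=r^3(x-e)$ with $\|e\|\le\vartheta$. If $\|x\|\le1/5$, then $\|mu\|\le1.04^{3/2}\cdot0.22<1/4$, a contradiction. So $\|x\|>1/5$, and the cosine between $u$ and $x$ is at least $(\|x\|-\vartheta)/(\|x\|+\vartheta)\ge9/11$. Hence $\langle u,\rho(x)\rangle\ge\frac12\cdot\frac9{11}\cdot0.196>0.08$. ∎

#### 3) Core of the proof

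*Step 1: choosing $\mathcal C$.* Partition the clients into at most $\ell^3$ classes, within which each of $\alpha_k,\pi_k,p_k$ varies by at most a factor 2. In (1), give $m_k=\min\{1,M/\nu\}/\ell^3$ to each member of a class of size $\nu$. A class of total weight $\alpha_{\mathcal C}$ contributes at most $32\ell^3\alpha_{\mathcal C}^2/(\pi^2N_{\rm eff}(M))$. Some class therefore satisfies
$$\frac{\alpha_{\mathcal C}}{\pi\sqrt{N_{\rm eff}(M)}}\ge\frac{\Lambda(M)}{6\ell^3}.\tag{8}$$
Fix this class. Take $\zeta=C\nu^{3/2}$, $\eta_0=\vartheta/2$ and $n=N_{\rm eff}(M')/2$. Then $n\in[1/2,\nu]$ and $n\le C\ell N_{\rm eff}(M)$.

*Step 2: the global function.* Split $w=(x_0,x_1,\dots,x_J)$. Each of $x_1,\dots,x_J$ has dimension $\lfloor d/(2J)\rfloor$, and $x_0$ has the remaining dimension $d'$. Let $e_j$ be a uniform unit vector in block $j$. Put
$$\psi(w)=\rho(x_0),\qquad\beta_j=\langle u_j,\rho(x_0)\rangle,\qquad z_j=\langle e_j,\rho(x_j)\rangle.$$
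In stage $j$, the server must align $x_0$ with $u_j$. This reveals $e_j$, which opens the next stage.

Fix a smooth nondecreasing $\sigma$, equal to 0 on $(-\infty,0]$ and to 1 on $[1,\infty)$. Define
$$B(z)=\sigma(z/\vartheta-1),\qquad\bar B(z)=\sigma(4-z/\vartheta),$$
$$P_j=\sigma\Big(1-\sum_{l<j}\bar B(z_l)\Big),\qquad\omega_j=P_j\,(1-B(z_j)).$$
The support of $\omega_j$ lies in $\{z_j\le2\vartheta\}$. For $l>j$, the support of $\omega_l$ lies in $\{z_j\ge3\vartheta\}$. The supports are thus disjoint. Let $f(w)=\frac12\|w\|^2-\Psi$, where
$$\Psi=\sum_j\omega_j\big[1+\beta_j+B(\beta_j)(1+z_j)\big]+4\sum_jB(z_j)(2+z_j).$$

With probability $1-o(1)$, we have $\|u_j\|\in[1/2,1]$, $\|g_{k,j}\|\le2\sqrt n$ and $\|b_k\|\le2\zeta$ for all $j,k$. The norm and derivative bounds below are on this event. There, each bracket lies in $[0,4]$ and $0\le\Psi\le16J$.

We claim that
$$\|\nabla f(w)\|\le\vartheta\quad\Longrightarrow\quad z_j\ge4\vartheta\ \text{ for all }j.\tag{9}$$
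Suppose not, and let $j$ be the first index with $z_j<4\vartheta$. Then $P_j=1$. Each $P_l$ is nondecreasing in $z_j$, and the terms containing $B'(z_j)$ have a nonnegative sum. Hence
$$\partial\Psi/\partial z_j\ge\omega_jB(\beta_j)+4B(z_j).$$
If $B(z_j)\ge1/2$, this is at least $1/2$. Otherwise $\omega_j\ge1/2$, and $\nabla_{x_0}f=x_0-m\,D\rho(x_0)u_j$ with $m\ge1/2$. Lemma 3 gives $B(\beta_j)=1$, so again $\partial\Psi/\partial z_j\ge1/2$. Lemma 3 applied to $\nabla_{x_j}f$ now gives $z_j>4\vartheta$, a contradiction.

*Step 3: the local functions.* Define
$$f_k=f+\sum_j\omega_j\beta_j+\frac{\mathbf 1\{k\in\mathcal C\}}{\alpha_k\nu}\Big(\langle b_k-\hat b,w\rangle-\sum_j\omega_j\langle g_{k,j},\rho(x_0)\rangle\Big).$$
Then $\sum_k\alpha_kf_k=f+\langle\bar b-\hat b,w\rangle$, whose initial gap is at most $CJ$.

The function $\bar B$ is nonnegative with bounded second derivative, so $(\bar B')^2\le C\bar B$. On the support of $P_j$, this gives $\sum_{l<j}\bar B'(z_l)^2\le C$. The $z_l$ depend on separate blocks, so $P_j$ and $\omega_j$ have gradients and Hessians of norm at most $C$. The last sum in $\Psi$ has a bounded block-diagonal Hessian. Since the supports of the $\omega_j$ are disjoint and $\alpha_k\nu\ge\alpha_{\mathcal C}/2$, every $f_k$ is $L_0$-smooth with
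$$L_0=C\sqrt n/\alpha_{\mathcal C}.$$
Also, $\|\nabla f_k(0)\|\le C\sqrt N/\alpha_{\min}$.

Let $\mathcal S_j=\{w:z_l<\vartheta,\ \beta_l<\vartheta\text{ for all }l\ge j\}$. Chebyshev's inequality gives (S2). On this open set, $\omega_j=P_j$, $B(\beta_j)=B(z_j)=0$, and all terms of later stages vanish. The two terms $\omega_j\beta_j$ in $f_k$ cancel. Thus (S1) holds with $\varphi=-\nabla\big(P_j\langle g_{k,j},\rho(x_0)\rangle\big)$, whose norm is always at most $C\|g_{k,j}\|$.

*Step 4: scaling.* Put $r=2\varepsilon L_0/(\vartheta L)$, $F_k(w)=(Lr^2/L_0)f_k(w/r)$ and $J=\lfloor cK/L_0\rfloor$. Assumption 2 holds with probability $1-o(1)$. By (9), $\|\nabla F(w)\|>\varepsilon$ whenever $w/r\in\mathcal S_J$. If $J\ge1$, Lemma 2 and (8) give
$$T^*(Md)\ge\frac{cJ}\pi\ge\frac{cK\alpha_{\mathcal C}}{\pi\sqrt n}\ge\frac{cK\Lambda(M)}{\ell^4}.$$
If $J=0$, the last quantity is at most $C/\pi_{\min}$, which is covered by the next step.

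*Step 5: the other two terms.* Give every client $\frac L2\|w\|^2$. Add $\pm(2\varepsilon/\alpha_k)\langle e,w\rangle$ to the rarest client $k$, where $e$ is a fixed unit vector and the sign is random. The two sets of $\varepsilon$-stationary points are disjoint. The success probability is at most $(1+\pi_{\min}T)/2$, so $T\ge1/(3\pi_{\min})$.

Finally, give every client the function $f$, scaled with $L_0=C$ and $J=\lfloor cK\rfloor$. Step 1 of Lemma 2 applies, with level-$j$ replies that now depend on $u_j$ and the earlier stages. The level rises at most once per round, so $T\ge J$. This recovers the bound of [19]. The maximum of the three bounds proves the theorem. ∎

### B. Proof of Theorem 2

*Step 1: aborting is unlikely.* Whatever the past, client $k$ is available in the next round with probability at least $a_k$. A required reply is therefore missed with probability at most $(2I+1)Ne^{-\ell}$.

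The timetable is deterministic. In any round, the number of stored replies is at most the number of marked long-term clients plus the number of marked, available short-term clients. This is a sum of independent Bernoulli variables with mean at most $\sum_km_k\le M$. It exceeds $2M+\ell$ with probability at most $e^{-\ell}$.

There are at most $\lceil\ell/a_{\min}\rceil+4\ell It_0$ rounds, as claimed, and $\Lambda(M)\le\sqrt N/\pi_{\min}$. For large $C_0$, the algorithm aborts with probability at most $0.1$. We analyze the process in which missing required replies are supplied and storage never overflows. It agrees with the algorithm unless the latter aborts.

*Step 2: the error of `Diff`.* The frequent clients contribute no error. For the others, $1-(1-a_k)^t\ge a_kt/(2\ell)$, and hence
$$q_k\ge\max\{m_k,p_kr_k\}\Big(\frac{a_kt}{2\ell}\Big)^2\ge\frac{c\,\gamma_k(m_k)\pi_k^2t^2}{\ell^2}.$$
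Given the past, their contributions are independent and unbiased. The mean squared error is at most
$$L^2\|x-x'\|^2\sum_{k\text{ not frequent}}\frac{\alpha_k^2}{q_k}\le\frac{C\ell^2\Lambda(M)^2L^2\|x-x'\|^2}{t^2}.$$
Round each iterate to within $\eta/2$. A call at scale $2^j$ then has $\|x-x'\|\le2^{j+1}\eta$ and $t=2^jt_0$, so its root mean squared error is at most $L\eta/\ell$. Each $\hat g_i$ involves at most $\ell$ calls.

The choice of $t_0$ also ensures $\alpha_k^2/q_k\le1$, so the weights $\alpha_k/q_k$ are at most $1/\alpha_{\min}$. Every stored vector thus has a ratio of range to required precision that is polynomial in $N$, $K$, $G/\varepsilon$, $1/\alpha_{\min}$ and $1/\pi_{\min}$. Euclidean nets with $O(\ell d)$ bits keep the accumulated rounding error below $L\eta$. This gives the memory bound, and
$$\mathbb E\|\hat g_i-\nabla F(x_i)\|\le2L\eta.$$

*Step 3: descent.* The unrounded direction has inner product at least $\|\nabla F(x_i)\|-2\|\hat g_i-\nabla F(x_i)\|$ with $\nabla F(x_i)$. After rounding, smoothness gives
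$$F(x_{i+1})\le F(x_i)-\frac\eta2\|\nabla F(x_i)\|+2\eta\|\hat g_i-\nabla F(x_i)\|+2L\eta^2.$$
Summing,
$$\frac1I\sum_{i<I}\mathbb E\|\nabla F(x_i)\|\le\frac{2\Delta}{\eta I}+12L\eta\le\frac\varepsilon5.$$
By Markov's inequality and Step 1, the algorithm fails with probability at most $0.3$. ∎

### C. Proof of Theorem 3

Take $\mathcal C=\mathcal K$, $d'=d$, $J=\lfloor(\kappa/(C\bar n))^{1/5}\rfloor$ and $n=\bar nJ^3\le N$. Let $W$ be the ball of radius $2\sqrt J$ about the origin. Put $z_0=1$ and $z_j=\langle u_j,w\rangle$, and define
$$f_k(w)=\sum_{j=1}^J\Big(z_{j-1}-\langle g_{k,j},w\rangle-\frac1{4J}\Big)_+^2+\frac{\|w\|^2}{32J^2}+\langle b_k-\hat b,w\rangle,$$
with $\zeta=CN^3$ and $\eta_0=1/(100J^{3/2})$.

With probability $1-o(1)$, all inner products among the $u_j$ and $g_{k,j}$ are within $c/J^2$ of their means. The means vanish across stages. Within a stage, $\mathbb E\|u_j\|^2=\mathbb E\langle g_{k,j},u_j\rangle=1/2$ and $\mathbb E\|g_{k,j}\|^2\le n$. On this event, $f_k$ is $Cn$-smooth and $1/(16J^2)$-strongly convex. Its condition number is at most $C\bar nJ^5\le\kappa$.

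Let $\mathcal S_j$ consist of those $w\in W$ with $z_l<1/(8J)$ for $l\ge j$, and $\langle g_{k,l},w\rangle>-1/(8J)$ for $l>j$ and all $k$. On $\mathcal S_j$, all summands after the $j$th vanish. Properties (S1) and (S2) hold, with $\varphi$ the gradient of the $j$th summand, $\psi(w)=w/(2\sqrt J)$ and $\vartheta=1/(16J^{3/2})$. Since $n\vartheta^2=\bar n/256$, Lemma 2 places the output in $\mathcal S_J$ with probability $0.9-o(1)$ whenever $T\le cJ/\pi$.

It remains to compare values of $F=N^{-1}\sum_kf_k$. Its linear term is at most $1/(50J)$ in absolute value on $W$. For $w\in\mathcal S_J$, Jensen's inequality over $k$ and $j$ gives
$$F(w)\ge\frac{(3/4-z_J)^2}J-\frac1{50J}\ge\frac{0.37}J.$$
At $w^\circ=2\sum_ju_j\in W$, every summand vanishes, so $F(w^\circ)\le0.145/J$. The initial gap is at most 2. Every point of $\mathcal S_J$ therefore retains at least a fraction $1/(10J)>1/\kappa$ of it. ∎
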